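# MEMORY FOR LATE EVIDENCE IN NETWORKS: EXACT EXPONENTS UNDER INFLUENCE DECAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An estimator that accepts late observations must remember more than its current belief. For a nondegenerate mixing Markov chain, the cost at accuracy $\epsilon$ is known to saturate at order $\log^2(1/\epsilon)$ bits. We determine how the cost grows when the hidden variables form a network.

Consider any family of positive, bounded-degree Markov random fields whose total influence decays exponentially with distance, uniformly in the evidence. On-time evidence is bounded, each site may later receive one arbitrary likelihood, and one marginal must stay accurate. In the worst case over the family and the target site, the memory exponents $\limsup_{\epsilon\to0}\log B_\epsilon/\log(1/\epsilon)$ of deterministic and randomized codes are

$$\alpha_{\rm det}=\frac{p_1}{1-p_1},\qquad \alpha_{\rm ran}=\begin{cases}2p_2/(2-p_2),&q_\star>2,\\ q_\star/(q_\star-1),&q_\star\le2.\end{cases}$$

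Here $p_q$ is a summability exponent of the pairwise influences, and $q_\star$ is the index at which it reaches one. The converses hold for arbitrary encodings, yet both exponents are attained by keeping rounded measurements at sites chosen in advance. Randomization reduces the exponent by an arbitrarily large factor in some families and does not reduce it in others. For Ising models of bounded degree, memory is independent of network size below the tree uniqueness threshold, and can be polynomial in that size above it.

## 1 INTRODUCTION

Late measurements are common in networks, where many coupled components report through channels with different delays. By the time a measurement arrives, the estimator may have discarded the data needed to interpret it.

Anonymous (2027) formalized the resulting memory problem for one $K$-state chain. Under positivity, bounded evidence and nondegeneracy conditions, a deterministic code with delay $D$ needs $\Theta((K-1)\min\{D+1,\log(1/\epsilon)\}\log(1/\epsilon))$ bits. The optimal design keeps the measurements whose effect can still be resolved and drops the others.

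That law says little about a large network, whose joint state space is exponential in the number of components. Three questions remain. Can the belief about one component be kept correctable with memory independent of network size? Can some other encoding do better than retaining selected measurements? Which property of the model sets the cost?

Two effects make networks different from chains. First, many individually negligible measurements can matter collectively, so sampling them may be better than dropping them. Second, late evidence can change which earlier measurements matter. Suppose the target copies one of two bits according to a hidden switch. A late reading of the switch makes one bit relevant and the other irrelevant, and the encoder must prepare for both outcomes. We call this *steering*.

**What this paper establishes**

**Problem.** A code compresses bounded on-time evidence about a known Markov random field. It then receives at most one late likelihood per site, in any order, and reports one marginal within total variation $\epsilon$ after each arrival.

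**Memory law.** For every positive bounded-degree family with uniform exponential decay of total influence, we find the worst-case deterministic and randomized memory exponents (Theorem 3). No observability or genericity condition is needed.

**Interpretation.** The exponents depend only on pairwise influences, averaged over the least favorable distribution of steering evidence. Deterministic codes depend on first moments. Randomized codes depend on second moments, or on a lower moment when influence is concentrated in rare configurations.

**Tightness.** At the level of these exponents, no encoding improves on keeping a fixed or randomly sampled subset of the measurements. Some decay assumption is necessary, since size-independent memory fails for Ising models beyond their phase transition (Theorem 1).

## 2 RELATED WORK

Table 1: **Neighboring problems and the resources they measure.**

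| Framework | Access to earlier evidence | Resource |
|---|---|---|
| Local inference and sampling | unrestricted | time or queries |
| Dynamic inference | whole model retained | update time |
| Selective out-of-sequence filters | algorithm-specific summary | storage and work |
| Late evidence on a chain | only through the code | deterministic bits |
| This paper | only through the code | deterministic and randomized bits |

**Delayed observations.** The closest work is Anonymous (2027), from which we take the problem, the accounting and the response-packing principle. Oreshkin et al. (2011) select which late measurements to process. Boyen & Koller (1998) and Rebeschini & van Handel (2015) use locality to filter large systems with in-order data. Feng et al. (2021) maintain inferences in a changing graphical model, with space at least linear in its size. Jain et al. (2019) study a different memory constraint, the alphabet size of messages passed on a tree.

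**Local inference.** Truncation under correlation decay is a standard way to approximate a marginal (Weitz, 2006; Chen et al., 2017). Anand & Jerrum (2022) sample a spin by recursing on a surrounding sphere. Anand et al. (2025) and Chen et al. (2026) show that unbiased random boundary values can outperform truncation, because variance decays faster than worst-case error. Two recent preprints give exact local samplers throughout strict tree uniqueness and under coupling independence (arXiv:2612.19537; arXiv:2612.31093). Both correct a local approximation by random recursive calls.

Our estimator belongs to this line of work. Those algorithms may inspect the instance before deciding what to read next, whereas our sites must be chosen before the steering evidence exists. Our converses must also cover encoders that read everything and store an arbitrary function of it, which query lower bounds do not.

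**Borrowed techniques.** We use randomized truncation (Rhee & Glynn, 2015) and weights in the spirit of sensitivity sampling (Langberg & Schulman, 2010). The converses use information-cost arguments (Bar-Yossef et al., 2004) and reduction to a univariate polynomial (Nisan & Szegedy, 1994). A gain of $1/2$ in the convergence rate from randomization is familiar in numerical integration (Bakhvalov, 1959).

## 3 RETRODICTIVE MEMORY IN A NETWORK

A *model* consists of a finite graph with site set $V$ and degree at most $\Delta$, together with a law $\mu$ on $[K]^V$. The law is a product of positive clique factors and satisfies $\mu(X_v=a\mid X_{V\setminus v})\ge m>0$. A *family* is a set of models with common $K,\Delta,m$.

A likelihood is a point of the probability simplex $\Sigma$ on $[K]$. Products of likelihoods are renormalized, and $\mathbf e$ denotes the uniform likelihood. Evidence $\ell\in\Sigma^V$ gives the posterior $\mu^\ell(x)\propto\mu(x)\prod_v\ell_v(x_v)$. Its marginal $b_u(\ell)$ at site $u$ is continuous on $\Sigma^V$.

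We write $\ell[v\to\varphi]$ for the evidence with $\ell_v$ replaced by $\varphi$. Replacement by the point mass at $a$ is written $\ell[v\to a]$ and called *pinning*. Unless stated otherwise, $|\cdot|$ is the $\ell_1$ norm on $\mathbb R^K$.

**Definition 1 (Correction codes).** Fix $\lambda>1$, a model and a target $u$. An encoder reads on-time evidence satisfying $\max_a\ell_v(a)\le\lambda\min_a\ell_v(a)$ at every site, and stores $B$ bits. A late message $(v,\varphi)$, with any $\varphi\in\Sigma$, multiplies $\ell_v$ by $\varphi$ and triggers an update of those bits. A word of messages is legal if no site occurs twice.

A deterministic code is $\epsilon$-accurate if its output is within total variation $\epsilon$ of $b_u$ after every prefix of every legal word. A randomized code also reads a random string independent of the input. It is $\epsilon$-accurate if, for every fixed on-time evidence and legal word, its largest prefix error has expectation at most $\epsilon$.

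Let $B_\epsilon^{\rm det}$ and $B_\epsilon^{\rm ran}$ be the least numbers of bits, at least one, that suffice for every model in the family and every target. Put

$$\alpha_{\rm det}=\limsup_{\epsilon\to0}\frac{\log B^{\rm det}_\epsilon}{\log(1/\epsilon)},\qquad \alpha_{\rm ran}=\limsup_{\epsilon\to0}\frac{\log B^{\rm ran}_\epsilon}{\log(1/\epsilon)}.$$

**Accounting.** The model, the program, the current message and temporary workspace are free. The lower bounds also grant the random string for free. Our constructions store their random choices within the stated budgets. Without late evidence, $O(K\log(1/\epsilon))$ bits would suffice.

**Influence.** Define

$$J_{uv}(\ell)=\max_{a,a'}\operatorname{TV}\big(b_u(\ell[v\to a]),\,b_u(\ell[v\to a'])\big).$$

This quantity does not depend on $\ell_v$. Throughout, $\pi$ denotes a finitely supported law on evidence.

**Definition 2 (Influence dimensions).** For $q\ge1$, let

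$$p_q=\inf\Big\{s>0:\ \sup_{\text{model},\,u,\,\pi}\ \sum_v\|J_{uv}\|_{L^q(\pi)}^s<\infty\Big\},\qquad q_\star=\sup\{q\ge1:p_q<1\}.$$

Roughly, at most $t^{-p_q}$ sites can have influence of $L^q$ size $t$ under one distribution of steering evidence.

**Lemma 1 (Changing the evidence).** *Let $c=b_v(\ell[v\to\mathbf e])$. Every entry of $c$ is at least $m$, and*

$$b_u(\ell)=\sum_a b_v(\ell)(a)\,b_u(\ell[v\to a]),\qquad b_v(\ell)(a)=\frac{c(a)\ell_v(a)}{\langle c,\ell_v\rangle}.\tag{1}$$

*For any $\ell,\ell'$ there is a law $\pi$ such that*

$$\operatorname{TV}(b_u(\ell),b_u(\ell'))\le\sum_v\mathbb E_\pi J_{uv}\cdot\min\{1,|\ell_v-\ell'_v|/m\}.\tag{2}$$

*Proof.* The vector $c$ is an average of single-site conditional laws of $\mu$, and (1) is Bayes' rule.

For (2), switch each $\ell_v$ to $\ell'_v$ at an independent uniform time in $[0,1]$. By (1), this switch moves $b_u$ by at most $J_{uv}\min\{1,|\ell_v-\ell_v'|/m\}$. If it occurs at time $t$, the other sites have switched independently with probability $t$. Since $J_{uv}$ ignores site $v$, its expectation is $\mathbb E_\pi J_{uv}$, where $\pi$ is the law of the evidence at an independent uniform time. This law is the same for every $v$. □

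## 4 WHEN SIZE-INDEPENDENT MEMORY IS POSSIBLE

Our assumption is that there are $C_0<\infty$ and $\kappa<1$ such that

$$\sum_{v:\,\operatorname{dist}(u,v)\ge r}J_{uv}(\ell)\le C_0\kappa^r\qquad\text{for all models, all }u,\ell,\text{ and all }r\ge0.\tag{M}$$

**What the assumptions do.** Condition (M) bounds the total influence under each single configuration of evidence. Different configurations may make different sites influential. Dobrushin's condition, holding uniformly in the evidence, implies (M) by the comparison theorem (Georgii, 2011, Theorem 8.20). Section 5 gives examples with stronger interactions.

The bound on on-time evidence makes rounding safe. It excludes the counterexample of Anonymous (2027), in which extreme on-time and late observations cancel.

Constants $c,C$ may depend on the family, on $\lambda$ and on fixed auxiliary exponents. They never depend on the individual model or on $\epsilon$.

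**Lemma 2.** *Under (M), $p_1<1$, and $p_q\le p_{q'}\le(q'/q)p_q$ for $q\le q'$. Hence $q_\star\in(1,\infty]$, and $p_q<1$ exactly when $q<q_\star$.*

*Proof.* By Hölder's inequality, the sites at distance $r$ contribute at most $\Delta^{r(1-s)}(C_0\kappa^r)^s$ to $\sum_v(\mathbb E_\pi J_{uv})^s$. This is summable for $s<1$ close to one. The remaining claims follow from $\|J\|_q\le\|J\|_{q'}\le\|J\|_q^{q/q'}$, valid for $0\le J\le1$. □

### 4.1 Impossibility beyond a phase transition

We use two families of zero-field Ising models.

- $\mathcal I(G,\beta)$ consists of the ferromagnets at inverse temperature $\beta$ on finite induced subgraphs of $G$. Here $G$ is infinite, connected, locally finite and vertex-transitive, with critical point $\beta_c$.
- $\mathcal I(d,\theta)$, for $d\ge2$ and $0<\theta<1$, consists of all Ising models of degree at most $d+1$ whose couplings have absolute value at most $\operatorname{artanh}\theta$.

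**Theorem 1 (No size-independent code).** *For each of the following families, there is a fixed $\epsilon>0$ at which the stated conclusion holds.*

*(a) For $\mathcal I(G,\beta)$ with $\beta>\beta_c$, we have $B^{\rm ran}_\epsilon=\infty$.*

*(b) The family $\mathcal I(d,\theta)$ with $d\theta>1$ contains arbitrarily large trees on which randomized codes need $|V|^{\Omega(1)}$ bits.*

*Proof sketch.* Beyond the transition, the network amplifies arbitrarily weak fields. The target then reveals the outcome of a fine comparison between early and late evidence. Appendix A gives the reductions.

### 4.2 Constructive upper bounds

**Theorem 2 (Selective storage).** *Assume (M), and let $\epsilon<1/2$.*

*(a) If $p_1<s<1$, then $B_\epsilon^{\rm det}\le C\epsilon^{-s/(1-s)}\log(1/\epsilon)$.*

*(b) If $1<q\le2$ and $p_q<s<1$, then $B_\epsilon^{\rm ran}\le C\epsilon^{-1/g}\log^2(1/\epsilon)$, where $g=1/s-1/q$.*

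*Both codes keep rounded likelihoods at sites chosen before any evidence is seen. These sites lie within distance $O(\log(1/\epsilon))$ of the target.*

*Proof sketch.* A minimax argument gives one set of sites that works for every steering configuration, which proves (a). For (b), we express a marginal as a multi-affine function of conditional marginals on a sphere. Minimax weights divide a budget among the sites of that sphere, and a call with budget below one is executed only with the corresponding probability. Multi-affinity keeps the estimate unbiased. Appendix B contains the proof.

## 5 WHY THE EXPONENTS ARE UNAVOIDABLE

### 5.1 The matching law

**Theorem 3 (Memory law).** *For every family satisfying (M),*

$$\alpha_{\rm det}=\frac{p_1}{1-p_1},\qquad \alpha_{\rm ran}=\begin{cases}\dfrac{2p_2}{2-p_2}<2,&q_\star>2,\\[2mm] \dfrac{q_\star}{q_\star-1}\ge2,&q_\star\le2.\end{cases}$$

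*Proof.* In Theorem 2(a), let $s\downarrow p_1$. If $q_\star>2$, apply Theorem 2(b) with $q=2$ and $s\downarrow p_2$. Otherwise let $q\uparrow q_\star$ and use $g>1-1/q$. This proves the upper bounds. The three lower bounds are proved in Appendices D, E and F. □

**Idea of the converses.** Large influence alone does not force storage, since additive effects could be summed in advance. The cost comes from the interaction between an on-time likelihood and a late likelihood at the same site. Bayes' rule makes this interaction comparable to the influence of the site.

The difficulty is to use many sites at once without destroying their influences. We probe a random set of density $\rho$. The estimator behind Theorem 2 shows that the mean response is a polynomial in $\rho$, bounded on a fixed complex disc. Single-site interactions therefore remain visible at densities $\epsilon^{o(1)}$.

A deterministic code faces probes adapted to two histories that it merges, so these interactions add in absolute value. Against a randomized code, independent probes make them add in squares. Finally, probes can be correlated with the on-time data on a set that the encoder cannot predict. This gives the exponent $q_\star/(q_\star-1)$.

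### 5.2 Support: Ising models

**Corollary 1.** *In each case below, (M) holds and all $p_q$ equal one number $p<1$. Hence $\alpha_{\rm det}=p/(1-p)$ and $\alpha_{\rm ran}=2p/(2-p)$.*

*(a) For $\mathcal I(G,\beta)$ with $\beta<\beta_c$, we have $p=\inf\{s>0:\sum_v\langle X_uX_v\rangle^s<\infty\}$, where the correlations are taken in infinite volume.*

*(b) For $\mathcal I(d,\theta)$ with $d\theta<1$, we have $p=\log d/\log(1/\theta)$, so*

$$\alpha_{\rm det}=\frac{\log d}{\log(1/(d\theta))},\qquad\alpha_{\rm ran}=\frac{2\log d}{\log(1/(d\theta^2))}.$$

Together with Theorem 1, this locates the threshold for size-independent memory in both families. As $d\theta\uparrow1$, the deterministic exponent diverges while the randomized exponent stays below two. At $d=2$ and $\theta=0.45$, they are about $6.58$ and $1.53$.

### 5.3 Support: steering removes the benefit of sampling

On a complete binary tree, give the leaves independent uniform spins. Each internal vertex has an independent uniform switch, which is a separate site. Its spin copies the child selected by the switch and is then flipped with probability $(1-\theta)/2$.

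**Corollary 2.** *For every $0<\theta<1$, the family of these switching trees satisfies (M), and*

$$\alpha_{\rm det}=\alpha_{\rm ran}=\frac{\log2}{\log(1/\theta)}.$$

For $\theta>2^{-1/2}$, this realizes the second case of Theorem 3. Appendix G proves both corollaries.

### 5.4 Beyond a fixed decision time

Consider a chain with many components, initially independent. Given the previous state, the components update independently. Each has boundedly many parents and children, and all local probabilities are bounded below. The path laws up to times $T=0,1,\dots$ then form a family.

**Corollary 3.** *If this family satisfies (M), the filter of one component can be maintained with $O(\log(1/\epsilon))$ times the memory in Theorem 2. The guarantee of Definition 1 holds at each decision time, for any number of components and any delays. The clock is external.*

*Proof.* Edges join times differing by at most one. The code for time $T$ therefore uses only the last $O(\log(1/\epsilon))$ time slices, and it records each site separately. Run the codes for that many upcoming decision times in parallel. □

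**Takeaway and scope.** Under influence decay, pairwise influences determine the polynomial cost of correctability, and selective storage attains it. The law concerns upper growth exponents for the worst model and target in a family. On graphs of uniformly subexponential growth both exponents vanish, so the law of Anonymous (2027) remains the finer statement for chains. We do not treat critical models, hard constraints in the prior, computation time, or messages chosen after observing the outputs of a randomized code.

## REFERENCES

M. Aizenman, D. Barsky, and R. Fernández. The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.*, 47, 1987.

K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.*, 51, 2022.

K. Anand, W. Feng, G. Freifeld, H. Guo, and J. Wang. Approximate counting for spin systems in sub-quadratic time. *TheoretiCS*, 2025. arXiv:2306.14867.

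Anonymous. Memory for late evidence: A delay–resolution phase law. Under review at ICLR, 2027.

N. Bakhvalov. On the approximate calculation of multiple integrals, 1959. Translated in *J. Complexity*, 31, 2015.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68, 2004.

X. Boyen and D. Koller. Tractable inference for complex stochastic processes. *UAI*, 1998.

J. Chen, J. Peng, and Q. Liu. Efficient localized inference for large graphical models. arXiv:1710.10404, 2017.

X. Chen, Z. Chen, K. Liu, and X. Zhang. Subquadratic counting via perfect marginal sampling. arXiv:2604.02235, 2026.

J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Relat. Fields*, 186, 2023.

H. Duminil-Copin and V. Tassion. A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model. *Commun. Math. Phys.*, 343, 2016.

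*Exact local sampling from coupling independence.* arXiv:2612.31093, 2026.

W. Feng, K. He, X. Sun, and Y. Yin. Dynamic inference in probabilistic graphical models. *ITCS*, 2021.

H.-O. Georgii. *Gibbs Measures and Phase Transitions.* De Gruyter, second edition, 2011.

V. Jain, F. Koehler, J. Liu, and E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*, 2019.

T. S. Jayram, R. Kumar, and D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory of Computing*, 4, 2008.

M. Langberg and L. Schulman. Universal $\epsilon$-approximators for integrals. *SODA*, 2010.

P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 57, 1998.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 4, 1994.

B. Oreshkin, X. Liu, and M. Coates. Efficient delay-tolerant particle filtering. *IEEE Trans. Signal Process.*, 59, 2011.

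*Perfect marginal sampling throughout strict tree uniqueness.* arXiv:2612.19537, 2026.

P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.*, 25, 2015.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63, 2015.

B. Simon. Correlation inequalities and the decay of correlations in ferromagnets. *Commun. Math. Phys.*, 77, 1980.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36, 1965.

D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

## APPENDIX OVERVIEW

Appendix A proves the impossibility theorem, and Appendix B constructs the codes. Appendix C develops the tools shared by the three converses in Appendices D–F. Appendix G treats the examples.

## A AMPLIFICATION BEYOND THE THRESHOLD

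For spins $\pm1$, a *field* $h$ is the likelihood proportional to $e^{hx}$. A code gives a one-way communication protocol: the first party supplies the on-time evidence, and the second supplies the late word.

We use two lower bounds for one-way public-coin protocols with error $1/3$. Comparing two numbers in $[n]$ needs $\Omega(\log n)$ bits (Miltersen et al., 1998). Finding the sign of a nonzero inner product of $y,z\in\{\pm1\}^n$ needs $\Omega(n)$ bits (Jayram et al., 2008).

**Part (a).** Let $m_\star$ be the limit, as $h\downarrow0$, of the infinite-volume magnetization with free boundary and uniform field $h$. By the definition of $\beta_c$, we have $m_\star>0$.

Given $n$, put $h=(\log\lambda)/(4n)$. Choose a finite subgraph in which the target has magnetization at least $m_\star/2$ at field $h$. For $i,j\in[n]$, use the on-time field $2ih$ and the late field $-(2j+1)h$ at every site.

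By monotonicity and spin-flip symmetry, the final magnetization is at least $m_\star/2$ if $i>j$, and at most $-m_\star/2$ otherwise. A code with $\epsilon<m_\star/12$ therefore compares $i$ and $j$. It needs $\Omega(\log n)$ bits, and $n$ is arbitrary.

**Part (b).** Give every edge the coupling $\operatorname{artanh}\theta$. A child with effective field $x$ contributes $\phi(x)=\operatorname{artanh}(\theta\tanh x)$ to its parent. This function is odd, increasing, $\theta$-Lipschitz and strictly concave on $(0,\infty)$, with $\phi(x)=\theta x+O(|x|^3)$.

Fix a small $a>0$, and let $0<2\delta<a$. For $y,z\in\{\pm1\}$, consider a binary tree of depth two. Give one pair of sibling leaves the fields $a\pm\delta(y+z)$, and the other pair $-a\pm\delta(y-z)$. The terms involving $z$ arrive late. The effective field at the root is exactly $-\zeta yz$, where

$$\zeta=\phi(2\phi(a))-\phi\big(\phi(a+2\delta)+\phi(a-2\delta)\big)>0.$$

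By varying $\delta$, we can give $\zeta$ any sufficiently small positive value.

Place $n=d^k$ such gadgets at the leaves of a $d$-ary tree of depth $k$. Its root field is $-\zeta\theta^k\langle y,z\rangle+O(C^k\zeta^3)$. Take $\zeta=C_1^{-k}$ with $C_1$ large. Whenever $\langle y,z\rangle\ne0$, this field has the sign of $-\langle y,z\rangle$ and magnitude at least $\zeta\theta^k/2$.

Now place identical copies at the leaves of another $d$-ary tree. Each level applies $x\mapsto d\phi(x)$, whose slope at zero exceeds one. After $O(k)$ levels, the magnitude exceeds a fixed positive constant. A code of small constant error thus needs $\Omega(d^k)$ bits on a tree with $d^{O(k)}$ sites. □

## B CONSTRUCTION OF THE CODES

For a random vector $Z$, write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$.

**Proposition 1 (An estimator with preselected sites).** *Assume (M). Let $1<q\le2$, $p_q<s<1$ and $g=1/s-1/q$. For each target $u$ and $N\ge1$, there are a random set $W\subseteq V$ and a random map $F:\Sigma^V\to\mathbb R^K$ that depends only on the likelihoods in $W$. For every $\ell$,*

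$$\mathbb EF(\ell)=b_u(\ell),\qquad\|F(\ell)-b_u(\ell)\|_q\le CN^{-g},\qquad\mathbb E|W|\le CN.$$

*For $N=1$, also $\mathbb Ee^{c|W|}\le2$.*

### B.1 Proof of Proposition 1

**Weights.** For a radius $R\ge1$, let $S$ be the set of sites at distance $R$ from $u$, and put $n=\Delta^R\ge|S|$. We claim that, for one large $R$, every model and every $u$ admit weights satisfying

$$w_{uv}\ge\frac1{4n},\qquad\sum_{v\in S}w_{uv}\le\frac12,\qquad\sup_\ell\sum_{v\in S}\big(J_{uv}(\ell)\,w_{uv}^{-g}\big)^q\le(12K)^{-q}.\tag{3}$$

The last sum is convex in $w$ and linear in the vector $(J_{uv}(\ell)^q)_v$, which ranges over a compact set. By the minimax theorem, it suffices to bound its expectation under each $\pi$, using weights that may depend on $\pi$.

Put $a_v=\|J_{uv}\|_{L^q(\pi)}$ and $Z=\sum_{v\in S}a_v^s$. The case $Z=0$ is trivial. Otherwise take $w_{uv}=1/(4n)+a_v^s/(4Z)$. Since $q-sgq=s$, the expectation is at most $(4Z)^{gq}Z$.

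Fix $s'\in(p_q,s)$. Condition (M) gives $Z\le(C_0\kappa^R)^{s-s'}\sum_va_v^{s'}$, which tends to zero uniformly as $R\to\infty$. This proves (3).

**An exact recursion.** Take an ordering $v_1,\dots,v_k$ of $S$ and a configuration $\sigma\in[K]^S$. Let $\ell^{\sigma,i}$ be $\ell$ with $v_1,\dots,v_i$ pinned according to $\sigma$. For maps $F_v$ whose coordinates sum to one, define

$$\Phi_u[F](\ell)=\operatorname*{avg}_{\text{orderings}}\ \sum_\sigma b_u(\ell^{\sigma,k})\prod_{i=1}^kF_{v_i}(\ell^{\sigma,i-1})(\sigma_{v_i}).$$

The coordinates of $\Phi_u[F]$ sum to one, and iterating (1) gives $\Phi_u[b]=b_u$. By the Markov property, $b_u(\ell^{\sigma,k})$ depends only on the evidence within distance $R$ of $u$.

Suppose the $F_v$ are independent and unbiased, with $\sup_\ell\|F_v(\ell)-b_v(\ell)\|_q\le e_v\le1$. Then $\Phi_u[F]$ is unbiased. We claim that for each $\ell$ there is a law $\pi$ with

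$$\|\Phi_u[F](\ell)-b_u(\ell)\|_q\le2K\Big(\sum_{v\in S}e_v^q\,\mathbb E_\pi J_{uv}^q\Big)^{1/q}+(2K)^n\max_ve_v^2.\tag{4}$$

Expand in the errors $E_v=F_v-b_v$. By independence and Minkowski's inequality, the terms involving a given set of at least two errors have norm at most $K^n\max_v e_v^2$. There are at most $2^n$ such sets.

In the term linear in $E_v$, sum out the sites after $v$ using (1). The result is

$$L_v=\mathbb E_{\ell'}\sum_aE_v(\ell')(a)\,b_u(\ell'[v\to a]).$$

Here $\ell'$ pins the predecessors of $v$, in a random ordering, to a sample from $\mu^\ell$. Since $E_v$ sums to zero, the inner sum has norm at most $|E_v(\ell')|J_{uv}(\ell')$. Hence $\|L_v\|_q\le e_v\mathbb E J_{uv}(\ell')$.

As in Lemma 1, this last expectation is $\mathbb E_\pi J_{uv}$ for a law common to all $v$. To sample from $\pi$, choose $t$ uniformly in $[0,1]$, and pin each site of $S$ with probability $t$ to its value in a sample from $\mu^\ell$.

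The $L_v$ are independent and centered. For independent centered real variables, $\mathbb E|\sum Z_v|^q\le2\sum\mathbb E|Z_v|^q$ (von Bahr & Esseen, 1965). Applying this in each coordinate, followed by Jensen's inequality, proves (4).

**The estimator.** Fix a small $\delta>0$. Let $\tilde b_u(\ell)$ be the marginal obtained by making all likelihoods beyond distance $L$ uniform. By (2) and (M), a constant $L$ ensures $|\tilde b_u-b_u|\le\delta$. Define

$$F_u^N=\begin{cases}\Phi_u\big[(F_v^{Nw_{uv}})_{v\in S}\big],&N\ge1,\\[1mm] \tilde b_u+\dfrac{\xi}{N}\,(F_u^1-\tilde b_u),\quad\xi\sim\operatorname{Bernoulli}(N),&N<1.\end{cases}$$

Distinct calls use independent coins. In the second line, $F_u^1$ is generated only if $\xi=1$. Each call produces one random map, which is used at all its arguments.

**Size.** A use of the first line is an *expansion*. The second line preserves the expected budget. So the expected total budget of the expansions at depth $j$ is at most $2^{-j}N$. Each has budget at least one. The recursion therefore terminates almost surely, with at most $2N$ expansions in expectation.

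Let $W$ be the union of the balls of radius $R+L$ around the expansions. This set depends only on the coins, and $\mathbb E|W|\le CN$.

For $N=1$, each expansion produces children independently, with probabilities summing to at most $1/2$. Let $Y$ count the expansions. Since $(6/5)e^{1/2}<2$, induction on a depth cutoff gives $\mathbb E(6/5)^Y\le2$. This proves the exponential moment.

**Error.** First replace all expansions at a fixed depth by exact marginals. Working upward, we show that every call is unbiased, with error at most $\delta N^{-g}$ for $N\ge1$ and at most $3\delta N^{-g}$ for $N<1$.

For $N<1$, the error is at most $\delta+2\delta N^{1/q-1}\le3\delta N^{-g}$, since $g\ge1-1/q$. For $N\ge1$, apply (4) with $e_v=3\delta(Nw_{uv})^{-g}$. By (3), the error is at most

$$\tfrac12\delta N^{-g}+9(2K)^n(4n)^{2g}\delta^2N^{-2g}.$$

A small enough $\delta$ makes every $e_v\le1$ and makes this expression at most $\delta N^{-g}$.

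Finally let the cutoff tend to infinity. Almost surely, the modified estimator eventually equals $F_u^N$. Fatou's lemma preserves the error bound. Since $q>1$, uniform integrability preserves the mean. □

### B.2 Proof of Theorem 2

**Rounding.** Round each on-time likelihood to precision $c\epsilon$. When a late message arrives, multiply, normalize and round again. On-time entries are at least $1/(K\lambda)$, so the normalizer is bounded below for every late likelihood. The resulting error is $O(c\epsilon)$, and a site costs $O(\log(1/\epsilon))$ bits.

Treat all likelihoods beyond distance $C\log(1/\epsilon)$ from $u$ as uniform. These rules define evidence $\tilde\ell$ as a deterministic function of the input prefix. By (2) and (M), suitable constants give $\operatorname{TV}(b_u(\tilde\ell),b_u(\ell))\le\epsilon/2$. Along one legal word, $\tilde\ell$ takes at most $\epsilon^{-O(1)}$ values.

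**Part (a).** For $t>0$, the minimax theorem gives

$$\min_{x\in[0,1]^V}\ \sup_\pi\sum_v\big[tx_v+(1-x_v)\mathbb E_\pi J_{uv}\big]=\sup_\pi\sum_v\min\{t,\mathbb E_\pi J_{uv}\}\le Ct^{1-s}.$$

For a minimizer, put $W=\{v:x_v\ge1/2\}$. Then $|W|\le2Ct^{-s}$, and $\sum_{v\notin W}\mathbb E_\pi J_{uv}\le2Ct^{1-s}$ for every $\pi$. Store $\tilde\ell$ on $W$, and decode with uniform likelihoods elsewhere. By (2), the choice $t=c\epsilon^{1/(1-s)}$ suffices.

**Part (b).** Take $N=C\epsilon^{-1/g}$ and draw $O(\log(1/\epsilon))$ independent copies of the estimator. Replace any copy with more than $20N$ expansions by a constant. Each remaining copy is specified by $O(N)$ coin outcomes. Store those outcomes, and store $\tilde\ell$ on its set $W$.

At a fixed $\tilde\ell$, each copy is within $c\epsilon$ of $b_u(\tilde\ell)$ with probability at least $4/5$. Output the coordinatewise median, projected onto $\Sigma$. By Chernoff's bound and a union bound, with probability at least $1-\epsilon/4$ this is within $\epsilon/4$ of $b_u(\tilde\ell)$ at all prefixes. The expected largest error is thus at most $\epsilon$. □

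## C SPARSE PERTURBATIONS AND LOCAL PROBES

Appendices C–F assume (M).

**Lemma 3 (Sparse perturbations).** *Fix evidence $\ell$ and finitely supported laws $\nu_v$ on $\Sigma$. Form $\ell^\rho$ by independently resampling each $\ell_v$ from $\nu_v$ with probability $\rho$. The polynomial $P(\rho)=\mathbb Eb_u(\ell^\rho)$ satisfies $|P(\rho)|\le C$ on the complex disc $|\rho|\le\rho_0$. The constants $C$ and $\rho_0>0$ depend only on the family.*

*Proof.* By Lemma 2, Proposition 1 applies with some $q>1$. Take $N=1$ and $\rho_0\le1/2$. Changing measure on $W$ gives

$$P(\rho)=\mathbb E\Big[F(\ell^{\rho_0})\prod_{v\in W}\Lambda_v\Big].$$

Here $\Lambda_v=\rho/\rho_0$ if $v$ was resampled, and $\Lambda_v=(1-\rho)/(1-\rho_0)$ otherwise. Both sides are polynomials, so the identity holds for complex $\rho$. On the disc, the product has modulus at most $e^{3\rho_0|W|}$. For small $\rho_0$, Hölder's inequality and the exponential moment finish the proof. □

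Suppose $P(\rho)=\sum_iP_i\rho^i$ is bounded by a constant on this disc. For fixed $k\ge2$ and $0<h\le\rho_0/(2k)$,

$$|P_0|+h|P_1|\le C_k\Big(\max_{1\le j\le k}|P(jh)|+h^k\Big).\tag{5}$$

Indeed, Cauchy's estimate shows that the Taylor polynomial of degree $k-1$ differs from $P$ by $O_k(h^k)$ at $h,\dots,kh$. Interpolation at these points recovers its coefficients.

**Probes.** Fix a site $v$ and a state $a$. Let $\langle x\rangle$ be the likelihood proportional to $x$ at $a$ and to $1$ elsewhere. Put

$$\psi_v(\ell)=b_u(\ell[v\to a])-b_u(\ell[v\to\mathbf e]),\qquad c_v(\ell)=b_v(\ell[v\to\mathbf e])(a)\in[m,1-m].$$

Bayes' rule gives

$$b_u(\ell[v\to\langle x\rangle])=b_u(\ell[v\to a])-\frac{\psi_v(\ell)}{1+(x-1)c_v(\ell)}.\tag{6}$$

For $j\in\{0,1\}$, define the interaction

$$D_v(\ell)=\sum_{y,z\in\{0,1\}}(-1)^{y+z}\,b_u(\ell[v\to\langle\lambda^{j+y+z}\rangle]).$$

With $w=\lambda^jc_v/(1-c_v)$, formula (6) yields

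$$D_v=-\psi_v\,\frac{(\lambda-1)^2\,w\,(\lambda w-1)}{(1-c_v)(1+w)(1+\lambda w)(1+\lambda^2w)}.$$

For at least one $j=j_v(\ell)\in\{0,1\}$, the factor $|\lambda w-1|$ is bounded below by a positive constant. We always use such a $j$. Displaying the dependence on $a$, we obtain

$$J_{uv}(\ell)\le\sum_a|\psi_v^a(\ell)|\le C\sum_a|D_v^a(\ell)|.\tag{7}$$

**Witness sets.** Let $0<\eta<p_q$. For arbitrarily small $t$, there are a model, a target $u$, a law $\pi$ and a set $U$ with

$$|U|=\lceil t^{-(p_q-\eta)}\rceil,\qquad\|J_{uv}\|_{L^q(\pi)}\ge t\quad(v\in U).\tag{8}$$

Otherwise, summation over dyadic values of $t$ would bound the sum in Definition 2 at $s=p_q-\eta/2$. By (7), we can fix a state $a_v$ at each $v\in U$ so that $\psi_v$ and $D_v$ have $L^q(\pi)$ norm at least $ct$.

## D THE DETERMINISTIC CONVERSE

We prove $\alpha_{\rm det}\ge p_1/(1-p_1)$. Assume $p_1>0$ and take (8) with $q=1$. At the cost of a constant factor, thin $U$ so that its sites are at mutual distance at least a constant $L$, chosen below. Let $n=|U|$.

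**Two merged histories.** For $y\in\{0,1\}^U$, use the on-time likelihood $\langle\lambda^{y_v}\rangle$ on $U$ and $\mathbf e$ elsewhere. There are $2^{cn}$ strings at mutual Hamming distance at least $n/4$. If $B<cn$, two of them, $y$ and $y'$, have the same code state. Let $U'$ be the set on which they differ.

For any $\ell$, some legal word turns history $y$ into $\ell$. The same word turns $y'$ into $T\ell$, where $T$ multiplies the likelihood at each $v\in U$ by $\langle\lambda^{y'_v-y_v}\rangle$. The code gives the same output in both cases. Hence

$$H(\ell):=b_u(\ell)-b_u(T\ell)\quad\text{satisfies}\quad|H(\ell)|\le4\epsilon\quad\text{for all }\ell.$$

**Each differing site is visible.** Fix $\ell$ and $v\in U'$. By (6),

$$H(\ell[v\to\langle x\rangle])-H(\ell)=A_0-\frac{\psi_v(\ell)/c_v(\ell)}{x+\tau}+\frac{A_1}{x+\tau'}.$$

The vectors $A_0,A_1$ do not depend on $x$, and

$$\tau=\frac{1-c_v(\ell)}{c_v(\ell)},\qquad\tau'=\lambda^{\pm1}\frac{1-c_v(T\ell)}{c_v(T\ell)}.$$

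Applying (2) and (M) at target $v$ gives $|c_v(\ell)-c_v(T\ell)|\le C_0\kappa^L$. For large $L$, the numbers $\tau,\tau'$ are therefore uniformly separated. They lie in a fixed compact subset of $(0,\infty)$.

A nontrivial combination of $1$, $(x+\tau)^{-1}$ and $(x+\tau')^{-1}$ has at most two zeros. By compactness, some $x_v\in\{1,\lambda,\lambda^2\}$ therefore satisfies

$$|H(\ell[v\to\langle x_v\rangle])-H(\ell)|\ge c|\psi_v(\ell)|.$$

**Adding the contributions.** Keep the sites of $U'$ at which a chosen coordinate of this difference has a chosen sign. For the best of the $2K$ choices, the sum of the kept differences has norm at least $c\sum_{v\in U'}|\psi_v(\ell)|$.

Resample each kept site to $\langle x_v\rangle$ with probability $\rho$, and put $P(\rho)=\mathbb EH(\ell^\rho)$. The sum just described is $P_1$. Since $T$ acts site by site, $P$ is a difference of two polynomials from Lemma 3. Also $|P|\le4\epsilon$ on $[0,1]$. Taking $h=\epsilon^{1/k}$ in (5) gives

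$$\sum_{v\in U'}|\psi_v(\ell)|\le C_k\epsilon^{1-1/k}.$$

Averaging over $\pi$ yields $ct^{1-p_1+\eta}\le C_k\epsilon^{1-1/k}$. This fails when $\epsilon$ is a small constant times $t^{(1-p_1+\eta)k/(k-1)}$. At that accuracy, $B\ge ct^{-(p_1-\eta)}$. Let $t\to0$, and then let $\eta\to0$ and $k\to\infty$. □

## E THE RANDOMIZED CONVERSE WITH INDEPENDENT PROBES

We prove $\alpha_{\rm ran}\ge2p/(2-p)$, where $p=p_2$. Lemma 2 gives $p<2$, and we may assume $p>0$. In this section $|\cdot|$ is the Euclidean norm.

Start from an $\epsilon$-accurate code with $B$ bits, and take coordinatewise medians of independent copies. This gives a code with $B'=O(B\log(1/\epsilon))$ bits and mean squared error at most $C\epsilon^2$ on every fixed input. Let $\omega$ be its random string, and let $M$ be its state before the late word.

**The experiment.** Take (8) with $q=2$ and $\eta<p/4$, and put $n=|U|$. Draw $\ell\sim\pi$. Independently, put each site of $U$ in a set $A$ with probability $\rho$, and draw independent uniform $y,z\in\{0,1\}^A$.

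At $v\in A$, the on-time likelihood is $\langle\lambda^{y_v}\rangle$ and the late likelihood is $\langle\lambda^{j_v(\ell)+z_v}\rangle$. Elsewhere they are $\mathbf e$ and $\ell_v$. Messages arrive in a fixed order. Let $f$ be the final marginal and $\hat f$ the output. Write $\bar y_v=(-1)^{y_v}$ and $\bar z_v=(-1)^{z_v}$.

**Choosing the density.** The polynomial

$$P_{v,\ell}(\rho)=\mathbb E[f\,\bar y_v\bar z_v\mid\ell,\ v\in A]$$

is a signed average of four polynomials from Lemma 3, and $P_{v,\ell}(0)=D_v(\ell)/4$. Apply (5) with $h=t^\eta$ and $k=\lceil2/\eta\rceil$. For small $t$, each $v\in U$ has some $\rho\in\{h,\dots,kh\}$ with

$$\mathbb E_{\ell\sim\pi}|P_{v,\ell}(\rho)|^2\ge ct^2.\tag{9}$$

Fix a value of $\rho$ that works for at least $n/k$ sites.

Let $\pi'$ be the law of the final evidence, and put $t_1=t^{(p-2\eta)/(p+\eta)}$. By Definition 2, the number of sites with $\|J_{uv}\|_{L^2(\pi')}>t_1$ is at most $Ct_1^{-(p+\eta)}=o(n)$. Discard them. There remains a set $U'$ of at least $cn$ sites satisfying (9).

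**Information.** For $v\in A$, define

$$G_v=\mathbb E_z[f\bar z_v],\qquad\hat G_v=\mathbb E_z[\hat f\bar z_v],\qquad r_v=\mathbb E[\bar y_v\mid A,\omega,M].$$

Bessel's inequality gives the first bound below. Pinsker's inequality and the independence of the $y_v$ give the second:

$$\mathbb E\sum_{v\in A}|G_v-\hat G_v|^2\le C\epsilon^2,\qquad\mathbb E\sum_{v\in A}r_v^2\le2I(y;M\mid A,\omega)\le2B'.\tag{10}$$

By (1), $|G_v|\le\mathbb E_zJ_{uv}$, with $J_{uv}$ evaluated at the final evidence. This influence ignores site $v$, so $\mathbb E[|G_v|^2\mid v\in A]\le t_1^2$ for $v\in U'$.

Now condition on $\ell$ and on $v\in A$. The vector $\hat G_v$ is a function of $(\ell,A,\omega,M)$, so it is orthogonal to $\bar y_v-r_v$. Thus

$$P_{v,\ell}(\rho)=\mathbb E[(G_v-\hat G_v)(\bar y_v-r_v)]+\mathbb E[G_vr_v].$$

Under the same conditioning, Cauchy–Schwarz gives

$$|P_{v,\ell}(\rho)|^2\le2\,\mathbb E|G_v-\hat G_v|^2+2\,\mathbb E|G_v|^2\ \mathbb Er_v^2.$$

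The last factor does not depend on $\ell$. Average over $\ell$, multiply by $\rho=\Pr(v\in A)$, and sum over $U'$. By (9) and (10),

$$c\,t^{2-p+2\eta}\le C\epsilon^2+4t_1^2B'.$$

If $\epsilon$ is a small constant times $t^{1-p/2+\eta}$, this forces $B'\ge ct^{-p+O(\eta)}$. Let $t\to0$ and then $\eta\to0$. □

## F THE RANDOMIZED CONVERSE WITH CORRELATED PROBES

Assume $q_\star<\infty$, and put $\gamma_\star=1-1/q_\star\in(0,1)$. We prove $\alpha_{\rm ran}\ge1/\gamma_\star$.

### F.1 Influence on unpredictable sets

Define

$$\Omega(\delta)=\sup\ \mathbb E\sum_{v\in S}J_{uv}(\ell).$$

The supremum is over models, targets, and finitely supported random pairs $(\ell,S)$ with $\Pr(v\in S)\le\delta$ for every $v$.

**Lemma 4.** *If $0<\gamma<\gamma_\star$, then $\Omega(\delta)\le C\delta^\gamma$ for all $\delta>0$. If $\gamma'>\gamma_\star$, then $\Omega(\delta)>\delta^{\gamma'}$ for arbitrarily small $\delta$.*

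*Proof.* For the first claim, put $q=1/(1-\gamma)<q_\star$. Hölder's inequality bounds the expectation by $\delta^\gamma\sum_v\|J_{uv}\|_q$. This sum is uniformly bounded because $p_q<1$.

If the second claim fails, then $\Omega(\delta)\le C\delta^{\gamma'}$ for all $\delta\le1$. Choose $q_\star<q<q'$ with $1-1/q'<\gamma'$. Fix $\pi$, and let $J_v^*$ be the decreasing rearrangement of $J_{uv}$ on $(0,1)$.

Put $v$ in $S$ when $J_{uv}$ lies in its top $\delta$-quantile, breaking ties at random. This shows that $\delta\sum_vJ_v^*(\delta)\le\Omega(\delta)$. Consequently

$$\sum_v\|J_{uv}\|_{q'}\le\sum_v\sum_{j\ge1}2^{-j/q'}J^*_v(2^{-j})\le\sum_{j\ge1}2^{j(1-1/q')}\Omega(2^{-j})\le C.$$

For some $\vartheta\in(0,1)$, we have $\|J\|_q\le\|J\|_1^\vartheta\|J\|_{q'}^{1-\vartheta}$. Take $s_1\in(p_1,1)$, and define $s<1$ by $1/s=\vartheta/s_1+1-\vartheta$. Hölder's inequality now bounds $\sum_v\|J_{uv}\|_q^s$ uniformly. Thus $p_q<1$, contradicting $q>q_\star$. □

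### F.2 Two experiments with different means

Fix a small $\eta>0$, and put $\gamma=\gamma_\star-\eta$ and $\gamma'=\gamma_\star+\eta$, both in $(0,1)$. Take a small $\delta$ and a pair $(\ell,S)$ witnessing $\Omega(\delta)>\delta^{\gamma'}$.

By (7), we can choose a probe state $a$ common to all sites, a coordinate $i$ and a sign with the following property. After deleting from $S$ the sites where $D_v(\ell)(i)$ does not have that sign,

$$\Big|\mathbb E\sum_{v\in S}D_v(\ell)(i)\Big|\ge c\delta^{\gamma'}.$$

Independently of $(\ell,S)$, put each site of $V$ in $A$ with probability $\rho$, and draw a uniform $y\in\{0,1\}^A$. The on-time likelihood is $\langle\lambda^{y_v}\rangle$ on $A$ and $\mathbf e$ elsewhere.

Put $Q=A\cap S$. For $z\in\{0,1\}^Q$, send $\langle\lambda^{j_v(\ell)+z_v}\rangle$ late at each $v\in Q$, and send $\ell_v$ elsewhere, in a fixed order. Let $f(y,z)$ be coordinate $i$ of the final marginal.

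We compare $z^1=y_Q$ with an independent uniform string $z^0$. Lemma 3 applies to both experiments, conditionally on $(\ell,S)$. Hence

$$P(\rho)=\mathbb E[f(y,z^1)-f(y,z^0)]$$

is bounded on the disc of that lemma. Its linear coefficient is $\frac14\mathbb E\sum_{v\in S}D_v(\ell)(i)$. By (5), with $h=\delta^\eta$ and $k=\lceil3/\eta\rceil$, we can fix $\rho$ so that

$$|P(\rho)|\ge c\delta^{\gamma'+\eta}.\tag{11}$$

### F.3 A short code cannot distinguish them

Consider an $\epsilon$-accurate $B$-bit code with random string $\omega$ and initial state $M$. Put $\mathcal G=(\ell,S,A,\omega,M)$. Coordinate $i$ of the output is a function $\hat f(z)$ of $\mathcal G$ and $z$. In both experiments the input is independent of $\omega$, so the expected absolute error is at most $\epsilon$.

**The state knows little about $y_Q$.** Fix $A$ and $\omega$, and order the sites. The chain rule and independence give, for each fixed $Q\subseteq A$,

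$$I(y_Q;M)\le\sum_{v\in Q}I(y_v;M\mid y_{A,<v}).$$

The corresponding sum over all of $A$ is at most $B$. The pair $(\ell,S)$ is independent of $(A,\omega,y)$, and $\Pr(v\in S)\le\delta$. The average of the left side is therefore at most $\delta B$.

By Pinsker's inequality and maximal coupling, there is a string $z'$, uniform given $\mathcal G$, such that the event $\mathcal E=\{z'\ne z^1\}$ satisfies

$$\Pr(\mathcal E)\le\sqrt{\delta B}.$$

**Comparing the means.** Put $Y(z)=\hat f(z)-\hat f(z^0)$. Then $\mathbb EY(z')=0$ and $|P(\rho)-\mathbb EY(z^1)|\le2\epsilon$. Thus

$$|P(\rho)|\le2\epsilon+\mathbb E\big[(|Y(z^1)|+|Y(z')|)\mathbf 1_{\mathcal E}\big].$$

Let $O(y)=\max_{z,\tilde z}|f(y,z)-f(y,\tilde z)|$. Given $\mathcal G$, draw a fresh copy $y'$ of $y$, independent of the other variables. Both $(\mathcal G,y',z')$ and $(\mathcal G,y',z^0)$ have the law of the independent experiment.

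Up to errors of mean at most $2\epsilon$ each, we may therefore replace $Y(z^1)$ by $f(y,z^1)-f(y,z^0)$ and $Y(z')$ by $f(y',z')-f(y',z^0)$. This gives

$$|P(\rho)|\le6\epsilon+\mathbb E\big[(O(y)+O(y'))\mathbf 1_{\mathcal E}\big].$$

Changing $z$ alters the evidence only on $S$. By (2), each oscillation is at most $\sum_{v\in S}\mathbb E_\pi J_{uv}$, for a law $\pi$ depending on the outcome.

If $\Pr(\mathcal E)=0$, the last expectation vanishes. Otherwise, conditionally on $\mathcal E$, each site lies in $S$ with probability at most $\delta/\Pr(\mathcal E)$. Lemma 4 then gives

$$|P(\rho)|\le6\epsilon+2\Pr(\mathcal E)\,\Omega\!\left(\frac{\delta}{\Pr(\mathcal E)}\right)\le6\epsilon+C(\delta B)^{(1-\gamma)/2}\delta^\gamma.$$

Take $\epsilon$ to be a small constant times $\delta^{\gamma_\star+2\eta}$. Comparison with (11) yields $B\ge c\,\delta^{-1+6\eta/(1-\gamma)}$. Let $\delta\to0$ and then $\eta\to0$. □

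## G THE EXPLICIT FAMILIES

**Corollary 1(a).** In a ferromagnetic Ising model, the difference between the magnetizations at $u$ under the two pinnings of $v$ is largest when all other fields vanish (Ding et al., 2023, Theorem 1.1). So $J_{uv}(\ell)$ is at most the zero-field correlation in the finite model, with equality at uniform evidence. By Griffiths' inequality, these correlations increase to $\langle X_uX_v\rangle$ as the subgraph grows. This identifies every $p_q$.

For $\beta<\beta_c$, the sum $\sum_v\langle X_uX_v\rangle$ is finite (Aizenman et al., 1987; for transitive graphs, Duminil-Copin & Tassion, 2016). Choose a sphere $S$ of radius $R$ about $u$ on which the sum is at most $1/2$. For $w$ beyond that sphere, Simon's inequality (1980) states that

$$\langle X_uX_w\rangle\le\sum_{v\in S}\langle X_uX_v\rangle\langle X_vX_w\rangle.$$

For $r>R$, the sum over distances at least $r$ is therefore at most half the sum over distances at least $r-R$. This proves (M).

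**Corollary 1(b).** By Weitz's construction (2006), $b_u$ equals the root marginal on the tree of self-avoiding walks from $u$. Couplings and fields are copied to this tree, and certain leaves are pinned independently of the fields.

Flipping a pinned vertex at depth $r$ changes the root field by at most $2\operatorname{artanh}(\theta)\,\theta^{r-1}$. Flipping the copies of $v$ one at a time gives

$$J_{uv}(\ell)\le C\sum_{\text{self-avoiding walks }u\to v}\theta^{\text{length}}.$$

There are at most $(d+1)d^{r-1}$ such walks of length $r$ from $u$. This proves (M), and it bounds $\sum_v\sup_\ell J_{uv}(\ell)^s$ whenever $s\le1$ and $d\theta^s<1$. Hence $p_q\le\log d/\log(1/\theta)$. On complete $d$-ary trees with maximal couplings and uniform evidence, $J_{uv}=\theta^{\operatorname{dist}(u,v)}$. This gives equality.

**Corollary 2.** The law is a product of factors $1+\theta X_wX_{w'}$, where $w'$ is the child selected by the switch at $w$. Each factor involves four sites, which we join into a clique. The factor graph is a tree, so belief propagation is exact. By continuity, it suffices to check (M) for positive likelihoods.

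Measure messages by half their log odds. Every factor takes values in $[1-\theta,1+\theta]$. The derivative of any outgoing message with respect to one incoming message is therefore at most $\theta$ in absolute value.

The message toward the parent satisfies a stronger bound. Let $m_0,m_1$ be the means of the messages from the children, let $(s_0,s_1)$ be the likelihood at the switch, and put $\bar m=s_0m_0+s_1m_1$. The outgoing message is $\operatorname{artanh}(\theta\bar m)$. By Jensen's inequality, its two derivatives with respect to the children have sum

$$\frac{\theta\,(1-s_0m_0^2-s_1m_1^2)}{1-\theta^2\bar m^2}\le\theta.$$

A path from $u$ first ascends and then descends, and a path of length $r$ has $O(r+1)$ possible turning points. The message leaving the factor adjacent to its endpoint $v$ has bounded derivative in $\ell_v$. Hence the derivatives of $b_u$ with respect to the likelihoods at distance $r$ have total size at most $C(r+1)\theta^r$. By (1), the derivative at $v$ has size at least $m^2J_{uv}(\ell)$. This proves (M).

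There are $O(2^r)$ sites at distance $r$. Hölder's inequality, as in Lemma 2, gives $p_1\le\log2/\log(2/\theta)$. Thus $\alpha_{\rm det}\le\log2/\log(1/\theta)$.

Conversely, let $u$ be the root of a tree of depth $r$, and let $\pi$ pin the switches along a uniformly random root-to-leaf path. The selected leaf has influence $\theta^r$. Each of the $2^r$ leaves therefore satisfies $\|J_{uv}\|_{L^q(\pi)}\ge\theta^r2^{-r/q}$, and

$$\frac1{p_q}-\frac1q\le\frac{\log(1/\theta)}{\log2}\qquad\text{for every }q\ge1.$$

Use $q=2$ in the first case of Theorem 3, and $q\uparrow q_\star$ in the second. Both give $\alpha_{\rm ran}\ge\log2/\log(1/\theta)$. Since $\alpha_{\rm ran}\le\alpha_{\rm det}$, the two exponents are equal. □
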